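# Realizing Mediator Distribution Shifts via Race-Blind Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Disparity decompositions report how much of a racial gap would disappear if selected mediators had the same conditional distribution in every group. They do not say whether a policy that never observes race could produce this shift at a reasonable cost. We study that question for $G$ groups and $K$ sequentially shifted mediators, assuming known mediator laws, no unmeasured confounding, and a cost in $[0,1]$ for each mediator. The laws are otherwise arbitrary and may depend on the entire history. We construct a race-blind policy that reproduces the shifted joint distribution in every group, to within $\delta$ in total variation. Its expected cost exceeds that of the cheapest exact race-aware policy by at most $\sqrt{10KG\log(G/\delta)}+\delta K$. The guarantee holds even when race cannot be predicted from a person's record.

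For $\delta\le\min\{10^{-3},G^{-1},K^{-1/2}\}$, we show that the worst-case price of blindness has exact order $\min\{K,\sqrt{KG\log(1/\delta)}\}$. Policies that do not remember the values they have replaced can require a cost of order $K$. For two groups and bounded scalar mediators, we also construct a race-blind policy that never lowers any mediator. It attains a common target that exceeds the lowest race-aware target by an average of $O(\{\log^3(K/\delta)/K\}^{1/2})$ on the quantile scale.

## 1 Introduction

Research on racial disparities increasingly asks what would happen if modifiable factors were distributed equally across groups [8, 16]. Ou, He, Benkeser and Nabi [12] develop this approach for healthcare expenditures. They replace the conditional distribution of a mediator in a disadvantaged group by that of an advantaged group, and estimate the resulting change in spending with influence-function methods [21]. Related functionals cover repeatedly measured mediators [13, 20]. Ou et al. interpret their components as guidance for policies such as Medicaid expansion, premium subsidies and income support.

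These programs differ from the obvious implementation of the shift. That implementation identifies members of the disadvantaged group, raises some of their mediators, and leaves everyone else alone. The programs apply one rule to all applicants, and they are meant to confer benefits without withdrawing any. A single rule can always reproduce the shift by redrawing every mediator from the target distribution. For insurance, this means reassigning everyone's coverage by lottery. The policy interpretation therefore depends on whether a race-blind rule can realize the shift with little more disturbance than a race-aware one.

The closest earlier work concerns a single decision. Blackwell [2] characterized the families of distributions obtainable from a given family by one Markov kernel. Wang and Zhang [18] study the cheapest such kernel, and Zhou and Marecek [22] and Divol and Gaucher [6] study group-blind transformations to parity. Strack and Yang [15] characterize signals independent of a protected attribute, and Fryer and Loury [7] compare sighted and blind diversity policies. In causal inference, interventions may depend on the value a variable would naturally take [5, 19], and Levis et al. [9] connect such interventions with optimal transport. To our knowledge, the cost of blindness has not been bounded for general sequences of mediators, where each decision precedes the next observation and changes its distribution.

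One might try to infer race from early observations and then apply the race-aware rule. This fails when the groups overlap. Their joint distributions may differ by much more than the desired accuracy, while even a complete record predicts race poorly. Our policy does not need a reliable prediction. It keeps a running summary of the natural mediator values and makes each realized value nearly independent of both that summary and race.

The underlying device, sequential conditioning on a sufficient statistic, is classical. It appears in the conditional probability integral transform [11], recursive residuals [4] and on-line conformal prediction [17]. For general mediator laws, the sufficient statistic may determine the whole record, and the device then reduces to a complete redraw. We avoid this by randomly perturbing the likelihood, an idea used for a different purpose by Barber and Janson [1]. Our main technical step bounds the accumulated dependence between the observations and the perturbed summary, uniformly over the laws and their number.

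This study makes three contributions. First, we show that any shift to a common conditional target can be realized by a race-blind policy, with an excess cost per mediator that vanishes as the number of shifted mediators grows. This requires known laws, bounded costs and no unmeasured confounding. Second, we prove a matching lower bound for small error tolerances and show that memory of replaced values is necessary. Third, for two groups and bounded scalar mediators, we show that a small universal increase in the target allows the policy to avoid lowering anyone's mediator.

Section 2 describes the setting. Section 3 gives the definitions and results, and Section 4 illustrates them. Section 5 discusses limitations, and Section 6 concludes. All proofs are in the supplementary materials.

## 2 Setting and data structure

Let $R\in\{0,\dots,G-1\}$ denote group membership, where $G\ge2$ and $R=1$ is the advantaged group. No intervention on $R$ is considered. A person's record is
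$$O=(L_1,M_1,L_2,M_2,\dots,L_K,M_K,L_{K+1}).$$
Here $M_1,\dots,M_K$ are the mediators to be shifted, such as insurance coverage in successive periods. The variables $L_k$ contain everything else. In particular, $L_1$ contains the covariates and $L_{K+1}$ contains the outcome $Y$. Write $H_k=(L_1,M_1,\dots,M_{k-1},L_k)$ for the history before $M_k$. All variables take values in Polish spaces.

At stage $k$, a *natural value* $N_k$ arises. This is the value the mediator would take if the policy did nothing at that stage. The policy observes $N_k$ and chooses the *realized value* $M_k$. We assume the following throughout.

**(A)** Under every policy, given $R=r$ and everything generated so far, $N_k$ has law $p_{r,k}(\cdot\mid H_k)$. Likewise, $L_k$ is drawn from a fixed kernel depending only on $r$ and the preceding realized variables. The policy's random numbers are independent of race and of these draws' random inputs.

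Assumption (A) holds in a nonparametric structural equation model with independent errors within each group. Under positivity, $p_{r,k}$ is the observed conditional law of the mediator in group $r$. The assumption allows feedback over time, such as coverage affecting health and health affecting later coverage.

## 3 Policy definition, construction, and cost

### 3.1 Definition and interpretation of the price of blindness

Fix target kernels $q_k(\cdot\mid H_k)$ common to all groups. Let $Q_r$ be the law of $O$ when each $M_k$ is drawn from $q_k$ and each $L_k$ from its group-$r$ kernel.

The shift of Ou et al. has $G=2$, $K=1$ and $q_1=p_{1,1}$, with a common covariate distribution. Their mediator-attributable disparity is the change in the mean of $Y$ in group 0 on passing to $Q_0$. Their residual disparity is $\mathbb E_{Q_1}Y-\mathbb E_{Q_0}Y$.

**Definition 3.1.** A *race-blind* policy chooses $M_k$ from $H_k$, $N_1,\dots,N_k$ and random numbers. A *race-aware* policy may also use $R$. A race-blind policy is *memoryless* if it uses only $H_k$, $N_k$ and fresh random numbers at stage $k$.

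**Definition 3.2.** A policy is *$\delta$-accurate* if, in every group $r$, the law of $O$ is within total variation distance $\delta$ of $Q_r$.

We use $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. Accuracy concerns the entire record. If $Y\in[0,1]$, a $\delta$-accurate policy therefore realizes the mediator-attributable disparity to within $\delta$ and the residual disparity to within $2\delta$, whatever the outcome mechanism.

Let $c_k(n,m)\in[0,1]$ be a lower semicontinuous cost of replacing $n$ by $m$, and put $C=\sum_kc_k(N_k,M_k)$. Examples are the number of mediators changed, the number lowered, and the total of bounded subsidies. Let $\mathcal W_k(\nu,q)$ be the smallest expected value of $c_k$ over couplings of $\nu$ and $q$. Define
$$C_r^*=\sum_{k=1}^K\mathbb E_{Q_r}\,\mathcal W_k\{p_{r,k}(\cdot\mid H_k),\,q_k(\cdot\mid H_k)\}.$$
This is the least expected cost at which a race-aware policy produces $Q_r$ exactly. Indeed, any such policy couples $p_{r,k}$ with $q_k$ given $H_k$, and choosing optimal couplings attains the bound.

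**Definition 3.3.** The *price of blindness* is
$$\Pi(K,G,\delta)=\sup\ \inf\ \max_r\,\{\mathbb E_r[C]-C_r^*\}.$$
The supremum is over all kernels, targets and costs as above. The infimum is over $\delta$-accurate race-blind policies.

### 3.2 A race-blind policy with nearly race-aware cost

Let $f_{r,k}(\cdot\mid h)$ be the density of $p_{r,k}(\cdot\mid h)$ with respect to the average of the $G$ laws. Set
$$a=\delta/2,\qquad \kappa=\delta/(2G),\qquad \ell=3\log(1/\kappa).$$
The policy draws a seed $\xi$ uniformly from $[0,a]^G$ and forms the perturbed likelihoods
$$\Lambda_{r,k}=e^{\xi_r}\prod_{j\le k}f_{r,j}(N_j\mid H_j).$$
Its summary $Z_k=(S_k,A_k)$ has two parts:
$$S_{r,k}=\xi_r+\sum_{j\le k}\log f_{r,j}(N_j\mid H_j)\pmod \ell,$$
$$A_k=\Big\{r\in A_{k-1}:\Lambda_{r,k}>\kappa\max_{s\in A_{k-1}}\Lambda_{s,k}\Big\}.$$
Here $A_0$ contains all groups, and $\log0$ is read as $0$ in the definition of $S_k$.

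The policy treats the seed as a weak signal about race. For a fixed history $h$, with initial segments $h_j$, define the *working model* $\mathbb P_r^h$ as follows. The seed has density proportional to $e^{\xi_r}$ on $[0,a]^G$. Independently of the seed and of one another, $N_j\sim p_{r,j}(\cdot\mid h_j)$.

In this model, the conditional law of $N_k$ given $Z_k$ is the same for every $r\in A_k$, as verified in Section S1.1. Call it $\nu_k(\cdot\mid Z_k,h)$. At stage $k$, the policy takes an optimal coupling of $\nu_k(\cdot\mid Z_k,H_k)$ and $q_k(\cdot\mid H_k)$. It draws $M_k$ from that coupling, conditionally on the first coordinate being $N_k$.

**Theorem 3.4.** *Assume (A) and let $0<\delta\le1/2$. Under this race-blind policy, the joint law of $(N_1,\dots,N_K,O)$ in each group $r$ is within total variation distance $\delta$ of a law $P_r^*$ under which $O\sim Q_r$ and*
$$\mathbb E_{P_r^*}[C]\le C_r^*+\sqrt{10KG\log(G/\delta)}.$$
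*In particular, the policy is $\delta$-accurate, and*
$$\mathbb E_r[C]\le C_r^*+\sqrt{10KG\log(G/\delta)}+\delta K.$$

See Section S1.1 for the proof.

The theorem needs no overlap, smoothness, stationarity or mixing condition. For fixed $G$, taking $\delta=1/K$ makes both the error and the excess cost per mediator tend to zero. The policy uses neither the outcome model nor the laws of the unshifted variables.

If the policy is built from estimates $\hat p_{r,k}$, with the targets held fixed, its error in group $r$ is at most
$$\delta+\sum_k\mathbb E_{Q_r}\mathrm{TV}\{\hat p_{r,k}(\cdot\mid H_k),\,p_{r,k}(\cdot\mid H_k)\}.\tag{1}$$

### 3.3 Optimality and the role of memory

Write
$$\Delta(K,G,\delta)=\min\Big\{K,\sqrt{KG\log(1/\delta)}\Big\}.$$
The next result applies even when the policy is free to choose the common distribution.

**Theorem 3.5.** *Let $K\ge1$, $G\ge2$ and $0<\delta\le10^{-3}$. There is a model with binary mediators, independent within each group, with the following property. If a race-blind policy makes the laws of $(M_1,\dots,M_K)$ in all groups pairwise $2\delta$-close in total variation, then it changes at least $\Delta(K,G,\delta)/600$ mediators in expectation in group 1.*

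See Section S1.2 for the proof.

Take $q_k=p_{1,k}$ and let the cost count changes. Then $C_1^*=0$, so all the changes in Theorem 3.5 are due to blindness. Combining the two theorems gives the exact order.

**Corollary 3.6.** *Under (A), if $0<\delta\le\min\{10^{-3},G^{-1},K^{-1/2}\}$, then*
$$\frac{\Delta(K,G,\delta)}{600}\le\Pi(K,G,\delta)\le5\,\Delta(K,G,\delta).$$

Thus some error must be tolerated. Taking $\delta$ small enough in Theorem 3.5 shows that exact race-blind equalization can require a fixed fraction of all mediators to change. An error of $1/K$ reduces the excess cost to order $\sqrt{K\log K}$ for fixed $G$.

Longitudinal modified treatment policies are commonly specified through the current natural value and the realized history [5]. Race-blind rules of this form cannot attain the bound.

**Proposition 3.7.** *Let $G=2$, $K>256$ and $\delta\le1/10$, and let the cost count changes. There is a model with $q_k=p_{1,k}$, $C_1^*=0$ and $C_0^*=8\sqrt K$ in which every $\delta$-accurate memoryless policy has $\mathbb E_1[C]\ge K/6$.*

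The corollary and the proposition are also proved in Section S1.2. The proposition covers every rule that uses fresh randomization and predicts race from the realized history and the current natural value, regardless of the prediction method.

### 3.4 Equalization without lowering any mediator

Now let $G=2$, and suppose that the mediators lie in $[0,1]$, with larger values preferred. Call a policy *harmless* if $M_k\ge N_k$ at every stage.

Let $F_{r,k}$ be the distribution function of $p_{r,k}(\cdot\mid H_k)$. The lowest common target available to a harmless race-aware policy has distribution function
$$F_k^*=\min(F_{0,k},F_{1,k}).$$
When the advantaged group's law is stochastically larger, this is the target of Ou et al.

A harmless race-blind policy generally cannot attain that target exactly. To preserve the advantaged group's law, it must almost surely do nothing in that group. It then also does nothing in any group whose law is absolutely continuous with respect to it. We therefore allow a *lift*. For $\lambda\in[0,1]$, let $q_k^\lambda$ be the law of
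$$(F_k^*)^{-1}\big(\min\{1,V+\lambda\}\big),\qquad V\sim\mathrm{Uniform}(0,1).$$
The lift applies equally to both groups and raises the conditional mean by at most $\lambda$.

**Theorem 3.8.** *Assume (A), with two groups and mediators in $[0,1]$, and let $0<\delta\le1/2$. There are lifts $\lambda_k=\lambda_k(H_k)$ and a harmless race-blind policy that is $\delta$-accurate for the targets $q_k^{\lambda_k}$. Along every history,*
$$\sum_{k=1}^K\lambda_k^2\le c\log^3(K/\delta),\qquad\text{and hence}\qquad \frac1K\sum_{k=1}^K\lambda_k\le\sqrt{\frac{c\log^3(K/\delta)}{K}},$$
*where $c$ is a universal constant.*

See Section S1.3 for the proof.

The factor $K^{-1/2}$ cannot be improved. Consider the model of Theorem 3.5, with values coded as 0 and 1. A harmless policy that is $\delta$-accurate for lifted targets makes at most $\sup_h\sum_k\lambda_k+\delta K$ changes in expectation in group 1. For $\delta\le\min\{10^{-3},1/K\}$, the total lift must therefore reach $\Delta(K,2,\delta)/600-1$ along some history.

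## 4 Illustrative examples

**A single binary mediator.** Ou et al. report 2009 uninsurance rates of 11.8% among non-Hispanic Whites and 38.4% among Hispanics. Ignore covariates for illustration. A race-blind rule is described by two coverage probabilities, one for the currently insured and one for the uninsured. The groups end with equal coverage only if these probabilities are equal. Equalizing at the White rate therefore cancels the coverage of 11.8% of insured people in both groups. The only harmless rule that equalizes exactly is universal coverage.

**Repeated Gaussian mediators.** Suppose the natural values are independent $\mathcal N(\mu_r,1)$ variables and the target is $\mathcal N(0,1)$. Redraw $M_1$, and for $k\ge2$ use the recursive residual [4]
$$M_k=\sqrt{\frac{k-1}{k}}\Big(N_k-\frac1{k-1}\sum_{j<k}N_j\Big).$$
The realized values are independent standard normal variables in every group. Moreover, $\mathbb E_r|M_k-N_k|\le|\mu_r|+O(k^{-1/2})$, whereas a race-aware rule needs an expected movement of $|\mu_r|$. The total excess is $O(\sqrt K)$, even if the means are too close for race to be inferred. Theorem 3.4 shows that, for bounded costs and up to a logarithmic factor, this behavior requires neither normality nor repeated draws from one law.

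## 5 Discussion

The results give a mediator distribution shift an operational meaning when race cannot be used at the point of delivery. For a single mediator, a race-blind implementation may be far more disruptive than the decomposition suggests. Over a long sequence, the additional cost per mediator vanishes, provided the policy keeps a summary of the values it has replaced.

Several limitations apply. *First,* the upper bounds are informative only for large $K$, and the constants, particularly in Theorem 3.8, are not optimized. They give no useful guarantee for four mediators measured once. *Second,* Assumption (A) excludes unmeasured confounding and strategic responses to the policy. The natural values must be observable, and estimation error enters as in (1). *Third,* the policies are blind in application, but they are designed from group-specific laws and compute group likelihoods. We make no claim about their legal status. *Fourth,* harmlessness refers to each mediator at the time of intervention, and need not imply a better final outcome. Extending Theorem 3.8 to more groups, and finding its optimal logarithmic factor, remain open.

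## 6 Conclusion

With known laws, bounded costs and no unmeasured confounding, a race-blind policy can approximately realize any sequential shift to a common conditional target. In the range of Corollary 3.6, the worst-case additional cost has exact order $\min\{K,\sqrt{KG\log(1/\delta)}\}$. For two groups and bounded scalar mediators, a vanishing average lift also removes the need to lower any mediator.

# Supplementary materials

## S1 Proofs

Logarithms are natural unless a base is shown. Densities, conditional laws and optimal couplings are chosen measurably in their parameters, as is possible on Polish spaces with bounded lower semicontinuous costs.

### S1.1 Implementation claims

**Step 1: the summary is sufficient for the surviving groups.** If $r,s\in A_k$, both likelihoods are positive and
$$|\log(\Lambda_{r,k}/\Lambda_{s,k})|<\ell/3.$$
This logarithm is congruent to $S_{r,k}-S_{s,k}$ modulo $\ell$, so it is determined by $Z_k$. It follows that $Z_k$ is a function of $(Z_{k-1},N_k,H_k)$.

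Fix $h$. The law of $(\xi,N_1,\dots,N_k)$ under $\mathbb P_r^h$ has density $\Lambda_{r,k}$ with respect to a measure that does not depend on $r$. This is because the seed's normalizing constant is the same for all groups. Consider the finite measure
$$\bar{\mathbb P}^h=\sum_s\mathbb I(s\in A_k)\,\mathbb P_s^h.$$
On $\{r\in A_k\}$, the density of $\mathbb P_r^h$ with respect to $\bar{\mathbb P}^h$ is $\Lambda_{r,k}/\sum_{s\in A_k}\Lambda_{s,k}$, a function of $Z_k$.

Let $\nu_k$ and $\nu_{r,k}$ be the conditional laws of $N_k$ given $Z_k$ under $\bar{\mathbb P}^h$ and $\mathbb P_r^h$, respectively. We may therefore choose versions with $\nu_{r,k}=\nu_k$ whenever $r\in A_k$.

**Step 2: an ideal process is exact.** Fix $r$. Define $P_r^*$ by running the policy in group $r$ with two changes. The seed has density proportional to $e^{\xi_r}$, and $\nu_{r,k}$ is used in place of $\nu_k$.

We claim that, given $H_k=h$, the summary $Z_{k-1}$ has its law under $\mathbb P_r^h$. This holds for $k=1$. Suppose it holds at $k$. By (A) and the recursion in Step 1, $(N_k,Z_k)$ then also has its working-model law given $H_k$. Thus $N_k$ has law $\nu_{r,k}$ given $(Z_k,H_k)$, and the coupling gives
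$$M_k\mid(Z_k,H_k)\sim q_k(\cdot\mid H_k).\tag{S1}$$
In particular, $M_k$ is independent of $Z_k$ given $H_k$. By (A), further conditioning on $L_{k+1}$ does not change the law of $Z_k$. This proves the claim at $k+1$. Equation (S1) also shows that $O\sim Q_r$ under $P_r^*$.

**Step 3: the actual process is close to the ideal one.** The tilted seed has density at least $e^{-a}$ relative to the uniform law. The two seeds can therefore be coupled to disagree with probability at most $a=\delta/2$.

Under $\mathbb P_r^h$, the process $\sum_{s\ne r}\Lambda_{s,k}/\Lambda_{r,k}$ is a nonnegative supermartingale with initial mean $G-1$. Removal of $r$ requires it to reach $1/\kappa$. Ville's inequality gives
$$\mathbb P_r^h(r\notin A_K)\le(G-1)\kappa\le\delta/2.$$
By Step 2, the same bound holds under $P_r^*$. When the seeds agree, the two processes can be run identically until $r$ is removed. Their total variation distance is thus at most $\delta$.

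**Step 4: reduction of the cost to a dependence bound.** Since $0\le c_k\le1$, gluing an optimal coupling to a maximal coupling gives
$$\mathcal W_k(\nu,q)\le\mathcal W_k(p,q)+\mathrm{TV}(\nu,p).$$
Consequently,
$$\mathbb E_{P_r^*}[C]\le C_r^*+\mathbb E_{Q_r}\sum_kt_k(H_k),\tag{S2}$$
where $t_k(h)$ is the expectation of $\mathrm{TV}(\nu_{r,k},p_{r,k})$ under $\mathbb P_r^h$. Equivalently, $t_k(h)$ is the total variation distance between the joint law of $(N_k,Z_k)$ and the product of its marginals.

**Lemma S1.** *For every group and every complete history, $\sum_{k=1}^Kt_k^2\le10G\log(G/\delta)$.*

*Proof.* Work under $\mathbb P_r^h$, and identify subsets of groups with elements of $\{0,1\}^G$. Form $\tilde A_k$ by flipping each coordinate of $A_k$ independently with probability $\theta=1/(4G)$. Use the same flips for all $k$, independently of everything else. These flips serve only in the analysis.

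The inverse of the flipping operator has $\ell^1$ operator norm $(1-2\theta)^{-G}\le2$. Flipping therefore reduces the distance defining $t_k$ by at most a factor of two. Pinsker's inequality gives
$$t_k^2\le2I_k,\qquad I_k=I(N_k;S_k,\tilde A_k),\tag{S3}$$
where $I$ denotes mutual information.

Let $D(\cdot)$ denote relative entropy from the uniform law on $(\mathbb R/\ell\mathbb Z)^G\times\{0,1\}^G$, with conditional versions averaged over the conditioning variable. Put $D_k=D(S_k,\tilde A_k)\ge0$. All these quantities are finite because the seed has a bounded density. We have
$$I_k=D(S_k,\tilde A_k\mid N_k)-D_k.$$
Given $N_k$, the vector $S_k$ is a translate of $S_{k-1}$, and translation preserves the uniform law. Also, $N_k$ is independent of $(S_{k-1},\tilde A_{k-1})$. Writing $\mathsf H$ for Shannon entropy, the chain rule yields
$$I_k=D_{k-1}-D_k+\mathsf H(\tilde A_{k-1}\mid S_{k-1},N_k)-\mathsf H(\tilde A_k\mid S_{k-1},N_k).\tag{S4}$$

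We bound the last difference by the entropy continuity argument of [14]. Let $w$ be the conditional mass function of $\tilde A_k$ given $(S_{k-1},N_k)$. Because of the flips, changing one coordinate changes $\log w$ by at most $\log\{(1-\theta)/\theta\}\le\log(4G)$. Entropy is at most cross-entropy, so
$$\begin{aligned}\mathsf H(\tilde A_{k-1}\mid S_{k-1},N_k)&\le-\mathbb E\log w(\tilde A_{k-1})\\&\le\mathsf H(\tilde A_k\mid S_{k-1},N_k)+\log(4G)\,\mathbb E|A_{k-1}\setminus A_k|.\end{aligned}$$
Each group is removed at most once. Summing (S4) therefore gives $\sum_kI_k\le D_0+G\log(4G)$.

The density of $S_0$ relative to the uniform law on the torus is at most $e^a(\ell/a)^G$. Hence $D_0\le a+G\log(2\ell/a)$. With $u=G/\delta\ge4$ and $a/G\le1/8$, we obtain
$$\sum_kI_k\le G\log\{48e^{1/8}u\log(2u)\}\le5G\log u.$$
Combining this with (S3) proves the lemma. ∎

Lemma S1, the Cauchy–Schwarz inequality and (S2) give the first bound of Theorem 3.4. The second follows from Step 3 and $0\le C\le K$. ∎

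To obtain (1), construct the ideal process with $\hat p_{r,k}$ throughout. Its record still has law $Q_r$. In Step 3, also couple the actual and ideal natural values maximally for as long as the processes agree. The probability of a first disagreement of this kind at stage $k$ is at most the $k$th summand in (1).

### S1.2 Optimality claims

In this section there are no unshifted variables. The natural values lie in $\{-1,1\}$, are independent within each group, and have mean zero in group 1.

**Proof of Theorem 3.5.** Set
$$J=\lfloor\log_{10}\{1/(100\delta)\}\rfloor,\qquad B=\min\{K,(G-1)J\},\qquad n=\lfloor K/B\rfloor.$$
Form $B$ consecutive blocks of $n$ mediators, and assign at most $J$ consecutive blocks to each group $r\ne1$. In its $j$th block, give group $r$ the mean $-\varepsilon_j/\sqrt n$, where $\varepsilon_j=10^{j-J-1}$. All its other means are zero. Note that $100\delta\le\varepsilon_j\le1/10$.

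Fix one such block. Let $T$ and $T'$ be the sums of its natural and realized values, each divided by $\sqrt n$. Let $\Lambda$ be the likelihood ratio of group $r$ to group 1 for all natural values up to the end of the block. The policy is blind and cannot use later values, so
$$\big|\mathbb E_1[(\Lambda-1)\sin T']\big|=\big|\mathbb E_r\sin T'-\mathbb E_1\sin T'\big|\le4\delta.$$

Expanding the product gives $\Lambda-1=-\varepsilon_jT+\zeta$, where $\zeta$ is orthogonal to $1$ and $T$ in group 1. With $s=\sum_{i\le j}\varepsilon_i^2\le(100/99)\varepsilon_j^2$,
$$\mathbb E_1\zeta^2\le e^s-1-\varepsilon_j^2\le(s-\varepsilon_j^2)+s^2\le(0.15\,\varepsilon_j)^2.$$
It follows that
$$|\mathbb E_1[T\sin T']|\le0.15+4\delta/\varepsilon_j\le0.19.$$
On the other hand, differentiating $\mathbb E_1\cos(tT)=\cos^n(t/\sqrt n)$ at $t=1$ gives
$$\mathbb E_1[T\sin T]=\sqrt n\,\sin(n^{-1/2})\cos^{n-1}(n^{-1/2})\ge\tfrac12\sin1\ge0.42.$$
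Since $\mathbb E_1T^2=1$, the Cauchy–Schwarz inequality yields
$$\mathbb E_1(\sin T-\sin T')^2\ge0.23^2\ge1/20.$$

If $d$ mediators are changed in the block, then $|\sin T-\sin T'|\le2\min\{1,d/\sqrt n\}$. The square is therefore at most $4d/\sqrt n$, and $\mathbb E_1d\ge\sqrt n/80$.

Sum over the blocks, using $n\ge K/(2B)$. The expected number of changes is at least $\sqrt{KB/2}/80$. Finally, $J\ge\frac14\log_{10}(1/\delta)$ implies $B\ge\min\{K,G\log(1/\delta)/20\}$. The bound is thus at least $\Delta/(80\sqrt{40})\ge\Delta/600$. ∎

**Proof of Corollary 3.6.** In the preceding model, take $q_k=p_{1,k}$ and count changes. All the $Q_r$ coincide and $C_1^*=0$, so Theorem 3.5 gives the lower bound.

For the upper bound, the restrictions on $\delta$ give $\log(G/\delta)\le2\log(1/\delta)$ and $\delta K\le\sqrt K$. The excess in Theorem 3.4 is then at most $5\sqrt{KG\log(1/\delta)}$. It is also at most $K$. ∎

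**Proof of Proposition 3.7.** Give every natural value the mean $-16/\sqrt K$ in group 0. Then $C_0^*=8\sqrt K$.

For a memoryless policy, let $a_k(H_k)$ and $b_k(H_k)$ be the probabilities of changing $+1$ and $-1$, respectively. Put $u_k=1-a_k-b_k$. Then
$$\mathbb E_r[M_k\mid H_k]=b_k-a_k+u_k\,\mathbb E_rN_k.$$
Define the following functions of the realized record:
$$T=K^{-1/2}\sum_k(M_k-b_k+a_k),\qquad E=\Big\{\sum_ku_k\ge K/2\Big\}.$$
In group 1, $T$ is a martingale sum with variance at most one. In group 0, the same is true of $T+16K^{-1}\sum_ku_k$. Chebyshev's inequality gives
$$P_1(T\le-4)\le1/16,\qquad P_0(E,\,T>-4)\le1/16.$$
The two laws are $2\delta$-close, so $P_1(E)\le1/8+2\delta$. The expected number of changes in group 1 is
$$\tfrac12\,\mathbb E_1\Big[K-\sum_ku_k\Big]\ge\frac K4\Big(\frac78-2\delta\Big)\ge\frac K6.\qquad∎$$

### S1.3 No-harm claims

Put $s_r=2r-1$, $b=\sqrt{2\log(8K/\delta)}$ and $\eta=\delta/(4K)$. Then $b\ge2$, and a standard normal variable exceeds $b$ in absolute value with probability at most $\eta$. Let $\phi$ be the standard normal density.

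The *randomized rank* of $n$ under a distribution function $F$ is a uniform draw from $[F(n-),F(n)]$. If $N\sim F$, its randomized rank $V$ is uniform and $F^{-1}(V)=N$ almost surely.

The following lemma is a version of the Gaussianization kernels in [3, 10].

**Lemma S2.** *Suppose $\mathrm{TV}(P_0,P_1)=\varepsilon>0$ and $0<\beta\le\varepsilon/(3b)$. A single Markov kernel sends each $P_r$ to a law within $\eta$ of $\mathcal N(s_r\beta,1)$.*

*Proof.* Choose $E$ with $P_1(E)-P_0(E)=\varepsilon$. Draw a sign $\sigma$ with conditional mean $\mathbb I_E-\{P_0(E)+P_1(E)\}/2$. Then $\mathbb E_r\sigma=s_r\varepsilon/2$. Given $\sigma$, draw from the density proportional to
$$\phi(u)\{\cosh(\beta u)+(2\sigma/\varepsilon)\sinh(\beta u)\}\,\mathbb I(|u|\le b+1).$$
This is nonnegative because $\beta(b+1)\le\varepsilon/2$. By symmetry, its integral does not depend on $\sigma$. Averaging over $\sigma$ gives $\mathcal N(s_r\beta,1)$ conditioned on $[-b-1,b+1]$. The excluded probability is at most $\eta$. ∎

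**Proof of Theorem 3.8.** The policy keeps a real summary $U$ and a number $\tau$ determined by the realized history. We first describe an ideal process in group $r$ that maintains
$$U\mid H_k\sim\mathcal N(s_r\tau,1)\tag{S5}$$
until $\tau\ge b$. It starts with $\tau=\delta/2$.

If $p_{0,k}=p_{1,k}$ at the current history, set $M_k=N_k$ and $\lambda_k=0$, and leave $(U,\tau)$ unchanged. Otherwise, while $\tau<b$, carry out Steps 1–3 below. All distributional statements are conditional on $H_k$.

**Step 1: coarsen the natural value.** Let $V$ be the randomized rank of $N_k$ under $\bar F=(F_{0,k}+F_{1,k})/2$. For $J$ a power of two, divide $[0,1]$ into $J$ equal cells. Let $\varepsilon(J)$ be the total variation distance between the two groups' laws of the cell containing $V$. Then $\varepsilon(1)=0$, and $\varepsilon(J)$ increases to $\mathrm{TV}(p_{0,k},p_{1,k})>0$.

Put $\theta=\tau/(20b)$. Choose the largest $J$ with $J\varepsilon(J)\le\theta$, and set $n=2J$. With probability $\alpha$, let $I\in\{1,\dots,n\}$ be the index of the cell of length $1/n$ containing $V$. Otherwise, let $I$ index a uniformly chosen half of the cell of length $1/J$ containing $V$.

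As $\alpha$ runs from 0 to 1, the distance between the groups' laws of $I$ varies continuously from $\varepsilon(J)\le2\theta/n$ to $\varepsilon(n)>\theta/n$. Choose $\alpha$ so that this distance lies in $[\theta/n,2\theta/n]$. Since $I$ is uniform under the equal mixture of the groups, we can write
$$P_r(I=j)=\frac{1+s_r\varphi_j}{n},\qquad \theta\le\sum_j|\varphi_j|\le2\theta<\frac1{10}.\tag{S6}$$
By construction, $V\le(I+1)/n$.

**Step 2: choose the realized value.** Put $a_j=\tau^{-1}\operatorname{artanh}\varphi_j$ and $T=U+a_I$. By (A), $U$ and $I$ are independent. The joint density of $(T,I)$ at $(t,j)$ is therefore
$$n^{-1}\sqrt{1-\varphi_j^2}\;\phi(t-a_j)\,e^{s_r\tau t-\tau^2/2}.$$
Hence the law of $I$ given $T=t$ is the same in both groups:
$$\nu(j\mid t)\propto e^{y_j},\qquad y_j=ta_j-\tfrac12a_j^2+\tfrac12\log(1-\varphi_j^2).$$
Let $V'$ be the randomized rank of $I$ under $\nu(\cdot\mid T)$. It is uniform and independent of $T$. Set
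$$\lambda_k=\min\{1,3/n\},\qquad M_k=(F_k^*)^{-1}\big(\min\{1,V'+\lambda_k\}\big).$$
The lift depends only on $H_k$, and $M_k\sim q_k^{\lambda_k}$.

We show that $M_k\ge N_k$ on the event $|U-s_r\tau|\le b$. By (S6),
$$|a_j|\le1.01|\varphi_j|/\tau\le0.06.$$
On this event, $|T|\le2b+0.06$. Using $\tau<b$ and $b\ge2$, we get
$$|y_j|\le(2b+0.09)|a_j|+\varphi_j^2\le2.5\,b|\varphi_j|/\tau,\qquad\text{so}\qquad\sum_j|y_j|\le\tfrac14.$$
Consequently,
$$\mathrm{TV}\{\nu(\cdot\mid T),\text{uniform}\}\le\frac1n\sum_j|e^{y_j}-1|\le\frac1{2n}.$$
Thus $V'\ge(I-1)/n-1/(2n)\ge V-3/n$. Since $F_k^*\le\bar F$,
$$M_k\ge(F_k^*)^{-1}(V)\ge\bar F^{-1}(V)=N_k.$$

**Step 3: update the summary.** Draw $\tilde I\sim\nu(\cdot\mid T)$ with fresh randomness, and put $\tilde U=T-a_{\tilde I}$. The pair $(\tilde U,\tilde I)$ has the law of $(U,I)$ and is independent of $V'$. In particular, $\tilde U$, $\tilde I$ and $V'$ are mutually independent.

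Apply Lemma S2 to $\tilde I$ with
$$\beta=\frac{\theta}{3bn}=\frac{\tau}{60b^2n}.$$
In the ideal process, replace the output by an exact $\mathcal N(s_r\beta,1)$ variable $U'$, using a maximal coupling independent of $(\tilde U,V')$. This replacement changes the output with probability at most $\eta$. Set
$$\tau_{\rm new}^2=\tau^2+\beta^2,\qquad U_{\rm new}=\frac{\tau\tilde U+\beta U'}{\tau_{\rm new}}.$$
Then $U_{\rm new}\sim\mathcal N(s_r\tau_{\rm new},1)$, independently of $M_k$. Together with (A), this preserves (S5).

**Step 4: the remaining stages.** Once $\tau\ge b$, stop updating the summary and set $\lambda_k=0$. The ideal process applies $(F_k^*)^{-1}$ to the randomized rank of $N_k$ under $F_{r,k}$. This gives $M_k\sim q_k^0$ and $M_k\ge N_k$. The ideal record therefore has exactly the law defined by the lifted targets.

**Step 5: the actual policy.** The actual policy differs from the ideal process in four ways:

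- It starts with $U\sim\mathcal N(0,1)$.
- It uses the output of Lemma S2 without replacement.
- In Step 4, it uses the sign of $U$ in place of $s_r$.
- It always outputs the larger of $N_k$ and the proposed value.

This policy is race-blind and harmless. Couple it with the ideal process until their first disagreement. The four changes contribute probabilities of at most $\delta/4$, $K\eta$, $\eta$ and $K\eta$, respectively. Their sum is at most $\delta$, which proves accuracy.

**Step 6: the total lift.** Each update multiplies $\tau^2$ by $1+1/(3600b^4n^2)$. Since $\tau$ starts at $\delta/2$ and is updated only while below $b$, it never exceeds $2b$. Using $\log(1+x)\ge x/2$ on $[0,1]$, and summing over the updating stages, gives
$$\sum_k\lambda_k^2\le9\sum_k n_k^{-2}\le9\cdot3600\,b^4\cdot4\log(4b/\delta)\le c\log^3(K/\delta).$$
This holds along every history. The bound on the average lift follows from the Cauchy–Schwarz inequality. ∎
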